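# Least adjustment and a hidden gap in the local fields of tree neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tree networks with a fixed number $K$ of hidden sign units and a fixed nonconstant Boolean output function that is invariant under a transitive group of permutations. The network stores Gaussian inputs with random outputs, at zero margin, with as few errors as possible. We prove, with no replica ansatz, that at and above the storage capacity the joint distribution of the local fields has a deterministic limit. This limit arises from a bounded density by a rule of least adjustment. Above saturation it has a gap: misclassified patterns keep a fixed distance from every legal internal representation, although for $K\ge2$ the aligned field of a single hidden unit shows no gap. At saturation the field of one unit has a $\delta$ peak and an otherwise bounded density, so the divergence known from hard-sphere jamming is absent. The main step is a lower bound on the susceptibility that is uniform in the number of steps of replica symmetry breaking.

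## I. INTRODUCTION

A multilayer network can produce a given output through many activation patterns of its hidden units, the internal representations (IR). The joint distribution of the local fields records which of them it uses and how firmly. For saturated tree networks, Engel [1] computed this distribution assuming replica symmetry (RS). The result obeys a rule of *least adjustment*: draw independent Gaussian fields, and move each illegal field vector to the nearest legal one. Replica symmetry, however, is broken in the PARITY and COMMITTEE machines [2].

Malzahn and Engel [3] repeated the calculation with one step of replica symmetry breaking (RSB). In these two machines about half of the $\delta$ peak at zero field moved into the continuous part, and they suggested that further steps might remove the peak. They also observed that their distributions have no gap. A single perceptron above saturation is predicted to have one [4], even under continuous RSB [5].

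Later work suggested that infinitely many steps of RSB change the picture qualitatively. In the jamming of hard spheres the density of small gaps diverges like $h^{-0.41}$ [6]. Franz, Hwang and Urbani [7] argued that isostatic multilayer machines, including the PARITY machine, belong to this class. Rigorous results for several hidden units include capacity bounds [8] and inner and outer bounds on the attainable field distributions [9]. For a single perceptron the Parisi formula has recently been proved [10], as has critical jamming at margin $-1$ [11].

In this paper we show that at zero margin least adjustment survives RSB of any order. Only the Gaussian starting density has to be replaced, by another bounded density. The $\delta$ peak therefore persists and no divergence forms next to it. Above saturation the adjustments have a finite positive range, which opens a gap in the *joint* distribution of the fields.

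Section II contains the theorem and its proof, and Sec. III treats the three machines of [3]. The Appendix extends the variational formula of [10] to trees.

## II. GENERAL RESULTS

### A. Model and main theorem

Let $N=Kn$. Pattern $\nu=1,\dots,P$ consists of standard Gaussian inputs $\xi_1^\nu,\dots,\xi_K^\nu\in\mathbb R^n$ and a uniform output $\sigma^\nu=\pm1$, all independent. The couplings $J_k\in\mathbb R^n$ are unit vectors. The local fields are $h_k^\nu=J_k\cdot\xi_k^\nu$, and the IR is $\tau^\nu=\operatorname{sgn}h^\nu$, with $\operatorname{sgn}0=1$.

An IR $\tau$ is *legal* for $\sigma$ if $F(\tau)=\sigma$, and a pattern with an illegal IR is an error. Let $L_\sigma\subset\mathbb R^K$ be the union of the closed orthants of the legal IR. We assume that $F$ is nonconstant and invariant under a group of permutations acting transitively on the hidden units. We fix $K$ and let $N\to\infty$ with $P/N\to\alpha$.

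By Proposition 1 below, the minimal fraction of errors converges to a constant $e(\alpha)$, and $\alpha_c=\max\{\alpha:e(\alpha)=0\}$ is the storage capacity.

The *least adjustment with range* $\Delta\in(0,\infty]$ is the following map $T_\sigma:x\mapsto(h,\tau)$, defined for almost every $x\in\mathbb R^K$.

- If $\operatorname{dist}(x,L_\sigma)<\Delta$, then $\tau$ labels the legal orthant nearest to $x$, and $h$ is the projection of $x$ onto it.
- Otherwise $h=x$ and $\tau=\operatorname{sgn}x$.

**Theorem 1.** *Under the above assumptions let $\alpha\ge\alpha_c$. There are $\Delta\in(0,\infty]$, finite exactly when $\alpha>\alpha_c$, and probability measures $\mu_\pm$ on $\mathbb R^K$ with the following properties.*

*(a) Take any couplings, depending on the patterns, whose fraction of errors tends to $e(\alpha)$ in probability. The empirical distribution of $(\sigma^\nu,h^\nu,\tau^\nu)$ converges weakly, in probability, to the law of $(\sigma,T_\sigma(X))$, where $\sigma$ is uniform and $X\sim\mu_\sigma$.*

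*(b) The measure $\mu_\sigma$ has full support. It and its one-dimensional marginals have bounded densities. On $L_\sigma$ its density is at least the standard Gaussian density.*

**Corollary.** *In the limit law, given $\sigma$:*

*(i) The support of $h$ is $L_\sigma\cup\{\operatorname{dist}(\cdot,L_\sigma)\ge\Delta\}$.*

*(ii) Each $h_k$ has an atom of positive weight at $0$ and otherwise a bounded density. This density is at least $2^{1-K}$ times the Gaussian density on each half-line whose sign is taken by $\tau_k$ in some legal IR.*

*(iii) Every legal IR has probability at least $2^{-K}$.*

*Moreover, all correlation coefficients of the hidden units converge. For $K\ge2$ the aligned field $\sigma h_k$ has full support.*

The corollary holds because $T_\sigma$ fixes $L_\sigma$ and either keeps a coordinate or sets it to zero. By transitivity $F$ depends on every unit. This gives the atom, and it excludes $F=\pm\tau_k$ when $K\ge2$.

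### B. Variational formula

A *profile* is a function $\chi(t)=\chi(1)+\int_t^1\gamma$ on $[0,1]$ with $\chi(1)>0$. Here $\gamma\ge0$ is a nondecreasing right-continuous step function with finitely many jumps, and we set $\gamma(0-)=0$, $\gamma(1)=\gamma(1-)$. The jumps are the steps of RSB and $\chi(1)$ is the susceptibility. In the one-step notation of [3], $\chi(0)/\chi(1)=1+w(1-q_0)$.

We write $r=\sqrt{1-t}$. The symbol $Z$ denotes a standard Gaussian variable or vector, $B$ a Brownian motion, and $G_t$ the density of $B_t$.

For a potential $\varphi\not\equiv-\infty$ on $\mathbb R^K$ that is bounded above, define $\Phi=\Phi[\varphi]$ by
$$
\Phi(1,x)=\sup_h\Big\{\varphi(h)-\frac{|h-x|^2}{2\chi(1)}\Big\},\qquad
\partial_t\Phi+\tfrac12\operatorname{tr}\nabla^2\Phi+\tfrac12\gamma|\nabla\Phi|^2=0. \tag{1}
$$
On each step $e^{\gamma\Phi}$, or $\Phi$ itself if $\gamma=0$, is given by a Gaussian convolution. Potentials may depend on $\sigma$, and expectations then include the average over $\sigma$. Put
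$$
\mathcal P_\alpha(\varphi,\chi)=\mathbb E\,\Phi(0,0)+\frac1{2\alpha}\int_0^1\frac{dt}{\chi(t)} .
$$
Let $\varphi_0(\sigma,h)$ be $0$ if $F(\operatorname{sgn}h)=\sigma$ and $-1$ otherwise.

**Proposition 1.**

*(a) For every bounded $\varphi$ and every profile, $\sup_JP^{-1}\sum_\nu\varphi(\sigma^\nu,h^\nu)\le\mathcal P_\alpha(\varphi,\chi)+o(1)$ in probability.*

*(b) The minimal fraction of errors tends in probability to $e(\alpha)=-\inf_\chi\mathcal P_\alpha(\varphi_0,\chi)$.*

*(c) For $\alpha<\alpha_c$, all patterns can be stored with probability tending to one.*

The proof is in the Appendix. The function $e$ is nondecreasing, and it is continuous because it is convex in $1/\alpha$. It vanishes for $\alpha\le1/K$, and the choice $\gamma=0$ shows that it is positive for large $\alpha$.

We use four elementary properties of (1).

**(P1)** The function $U=\Phi+|x|^2/2\chi$ is convex in $x$. It is nonincreasing in $x_k$ if $\varphi=-\infty$ on $\{h_k>0\}$. Both claims are clear at $t=1$. They propagate because, on a step $[t,t']$ and with $\vartheta=\chi(t')/\chi(t)$,
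$$e^{\gamma U(t,x)}=\text{const}\cdot\mathbb E\,e^{\gamma U(t',\,\vartheta x+\sqrt{\vartheta(t'-t)}Z)} .$$
Convexity gives $|\nabla\Phi|^2\le2(\sup\varphi-\Phi)/\chi$.

**(P2)** $\Phi$ increases with $\varphi$ and is additive for potentials acting on disjoint sets of coordinates. With $\gamma=\gamma(t)>0$,
$$
e^{\gamma\Phi[\max(\varphi,\varphi')]}\le e^{\gamma\Phi[\varphi]}+e^{\gamma\Phi[\varphi']},\qquad e^{\gamma\Phi(t,x)}\ge\mathbb E\,e^{\gamma\varphi(x+rZ)} .
$$
The first bound is preserved by convolution and by lowering $\gamma$. The second follows from Jensen's inequality.

**(P3)** Let $dX=\gamma\nabla\Phi(t,X)\,dt+dB$ with $X_0=0$, and put $u_t=\nabla\Phi(t,X_t)$ and $H_t=X_t+\chi u_t$. Itô's formula gives $du=\nabla^2\Phi\,dB$ and $dH=(1+\chi\nabla^2\Phi)\,dB$. The endpoint $H_1$ is the optimal $h$ in (1). By Girsanov's theorem, the law of $X$ on $[0,t]$ has density
$$
\exp\Big(\gamma(t)\Phi(t,X_t)-\int_{[0,t]}\Phi(s,X_s)\,d\gamma(s)\Big) \tag{2}
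$$
with respect to Wiener measure.

**(P4)** For a second potential $\varphi'$, the difference $D=\Phi-\Phi[\varphi']$ satisfies $dD=\frac12\gamma|\nabla D|^2dt+\nabla D\cdot dB$ along $X$.

### C. Stationary profiles

Now take $\varphi=b\varphi_0$, where $b>0$ is the cost of an error. The usual first variation of a Parisi functional (cf. [12]) is
$$
2\alpha\,\delta\mathcal P_\alpha=\int_0^1\psi\,\delta\gamma\,dt+\psi(1)\,\delta\chi(1),\qquad
\psi(t)=\alpha\mathbb E|u_t|^2-\int_0^t\frac{ds}{\chi^2}. \tag{3}
$$
Call a profile *stationary* if $\psi(1)=0$ and if every jump $t\in(0,1)$ of $\gamma$ satisfies
$$
\psi(t)=0,\qquad\int_t^1\psi\le0 . \tag{4}
$$
A minimizer among the profiles with $\gamma\le M$ and at most $M$ jumps is stationary. Indeed, one may vary $\chi(1)$, move a jump, or lower $\gamma$ to the right of a jump.

**Theorem 2.** *Fix $K$, $\alpha_0$ and $b_0\in(0,1]$. There are $c,C>0$ such that, for every nonconstant $F$, all $\alpha\le\alpha_0$ and all $b\ge b_0$, every stationary profile with $\chi(0)=1$ satisfies*
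$$\chi(1)\ge c,\qquad\gamma(t)\le C(1-t)^{-17/18}.$$

Throughout its proof, constants depend only on $K,\alpha_0,b_0$. We start with an identity that is special to zero margin.

**Lemma 1.** *For a stationary profile, $\chi\psi=\alpha\,\mathbb E[H_t\cdot u_t]$.*

*Proof.* By (P3), $\psi'=\alpha\mathbb E|\nabla^2\Phi|^2-\chi^{-2}$, and
$$
\frac d{dt}\big(\alpha\mathbb E[H\cdot u]-\chi\psi\big)=\gamma\psi+\frac1\chi+\alpha\mathbb E\operatorname{tr}\nabla^2\Phi=:\lambda .
$$
Itô's formula gives $\frac d{dt}\mathbb E\operatorname{tr}\nabla^2\Phi=-\gamma\mathbb E|\nabla^2\Phi|^2$, so $\lambda$ is constant on each step. It is continuous at the jumps because $\psi$ vanishes there. Thus $\alpha\mathbb E[H\cdot u]-\chi\psi$ is affine in $t$.

It vanishes at $t=0$, where $H_0=\chi(0)u_0$. It also vanishes at $t=1$: we have $\psi(1)=0$, and $H_1\cdot(H_1-X_1)=0$ because $H_1$ is either $X_1$ or its projection onto an orthant. ∎

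By (4), at every jump $t\in(0,1)$,
$$
\mathcal A_+(t)\le\mathcal A_-(t),\qquad
\mathcal A_\pm(t)=\sum_k\mathbb E\int_t^1\frac{(H_{s,k}u_{s,k})_\pm}{\chi(s)}\,ds . \tag{5}
$$
We will bound $\mathcal A_+$ from below using fields near a single face of $L_\sigma$. The term $\mathcal A_-$ requires a competition between IR that differ in at least two units, or between learning a pattern and abandoning it. Such competitions are rarer, and they are decided faster when $\gamma$ is large. Inequality (5) therefore limits $\gamma$.

### D. Comparison with independent perceptrons

Let $-v(t,y)$ solve (1) in one dimension for the potential equal to $0$ on $[0,\infty)$ and $-\infty$ elsewhere. Let $y_t$ be its diffusion. Put
$$f=-v',\qquad f_t=f(t,y_t),\qquad I(t)=\frac12\int_t^1\frac{ds}\chi,\qquad\Lambda^2=\int_0^1\frac{ds}{\chi^2}\ge1 .$$
Prékopa's theorem and (P1) give $0\le v''\le1/\chi$. Also $v\ge0$ and $f\ge0$. Hence $f_t$ is a nonnegative martingale with quadratic variation at most $\Lambda^2$.

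**Lemma 2.** *We have*
$$
\frac{\mathbb E(y+rZ)_-}{\chi}\le f\le\sqrt{\frac{2v}\chi},\qquad
\frac{y_-^2}{2\chi}\le v\le\frac{y_-^2}{2\chi}+I,\qquad
e^{-\gamma v}\ge\mathbb P(y+rZ\ge0). \tag{6}
$$
*The density of $y_t$ is $\tilde p_t=G_te^{-\gamma v}w_t$, where*
$$w_t(y)=\mathbb E\Big[\exp\int_{[0,t]}v(s,B_s)\,d\gamma(s)\ \Big|\ B_t=y\Big]\ge1$$
*is nonincreasing. Moreover $\tilde p_t\le1/(\chi(t)\sqrt{2\pi t})$.*

*Proof.* The drift is nonnegative, so $y+\chi f=\mathbb E[(y_1)_+\mid y_t=y]\ge\mathbb E(y+rZ)_+$. This is the lower bound on $f$. It implies $f\ge y_-/\chi$, and integration gives the lower bound on $v$.

For the potential supported at the single point $0$, the solution of (1) is $-y^2/2\chi-I$. Together with the monotonicity of $v$, this gives the upper bound on $v$. The rest of (6) follows from (P1) and (P2), and the formula for $\tilde p_t$ is (2).

Finally, $y_s/\chi(s)$ is driven by $N_s=\int_0^sdB/\chi$ and has the drift $\gamma(y+\chi f)/\chi^2$, which is nondecreasing in $y$. Condition on the process $N_s-N_t\operatorname{Var}N_s/\operatorname{Var}N_t$, $s\le t$, which is independent of $N_t$. Then $y_t/\chi(t)$ is a function of $N_t$ with slope at least one, and $\operatorname{Var}N_t\ge t$. ∎

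Fix $\sigma$. Up to boundary values, which do not affect $\Phi$, the potential $b\varphi_0$ is a maximum of at most $2^K$ *pieces*. Piece $0$ is the constant $-b$. For each legal $\tau$ there is a piece equal to $0$ on the orthant of $\tau$ and $-\infty$ elsewhere. The corresponding solutions are
$$\Phi_0=-b,\qquad\Phi_\tau(t,x)=-\sum_kv(t,\tau_kx_k).$$

Put $\pi_j=e^{-\gamma(\Phi-\Phi_j)}\le1$. By (P2), $\sum_j\pi_j\ge1$. By (P4), $\pi_j(t,X_t)$ is a martingale on each step, and it decreases at the jumps. It is therefore a supermartingale. Since $\Phi\ge\Phi_j$, formula (2) bounds the density $p_t$ of $X_t$:
$$
\pi_0\,p_t\le G_t,\qquad\pi_\tau(t,x)\,p_t(x)\le\prod_k\tilde p_t(\tau_kx_k). \tag{7}
$$

**Lemma 3.** *For a stationary profile, $\Lambda\le C$.*

*Proof.* At $t=1$, either $u_1=0$ or some legal $\tau$ has $\pi_\tau=1$ and $u_1=\nabla\Phi_\tau$. Thus $\psi(1)=0$ and (7) give $\Lambda^2\le\alpha K2^K\mathbb Ef_1^2$.

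Now $\mathbb Ef_1=f_0$, and Itô's formula gives $\mathbb Ef_1^3\le f_0^3+3f_0\Lambda^2$. By (6), $f_0^2\le2I(0)\le\Lambda$. The Cauchy–Schwarz inequality yields $\mathbb Ef_1^2\le2\Lambda^{3/2}$, and the claim follows. ∎

Put $\varepsilon_0=b_0/(18K)$. Since $I(t)\le\Lambda r/2$, there is a constant $t_0\in[\frac12,1)$ with $I(t_0)\le\varepsilon_0$. Define
$$\varrho(t)=\frac r\chi,\qquad\kappa(t)=\frac{\gamma r^2}\chi\in[0,1].$$
In the next two lemmas, $t$ is a time at which
$$\gamma(t)\ge1/r\quad\text{and}\quad\varrho(t)\text{ is below a sufficiently small constant.}\tag{8}$$
Since $r\le\varrho$, this implies $t>t_0$. Quantities without a time argument are evaluated at $t$, and $W=w_t(0)\ge1$.

**Lemma 4.** *Under (8), $\mathcal A_-(t)\le C\,Wr\gamma^{-2}\varrho^{1/3}/\kappa$.*

*Proof. Step 1: an entropy bound.* Let $\varphi'\le b\varphi_0$ be a potential with $D=\Phi-\Phi[\varphi']>0$ before time $1$, and put $\pi=e^{-\gamma D}$. Let $\eta(z)$ be the binary entropy of $e^{-z}$. Then $\eta'+\eta''=-1/(e^z-1)$. Moreover
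$$\frac{\eta(z)}z=e^{-z}+\frac{1-e^{-z}}z\,\log\frac1{1-e^{-z}}$$
is decreasing. By (P4), $2\eta(\gamma D)/\gamma^2$ therefore has drift $-|\nabla D|^2\pi/(1-\pi)$ along $X$ and decreases at the jumps of $\gamma$. Started from any point $(s,x)$ with $s\ge t$, this gives
$$
\mathbb E_{s,x}\int_s^1|\nabla D|^2\frac\pi{1-\pi}\le\frac{2\eta(\gamma(s)D(s,x))}{\gamma(s)^2}
\le\frac C{\gamma^2}\min(\pi,1-\pi)^{3/4}(s,x). \tag{9}
$$

*Step 2: reduction to competing pieces.* Fix $k$. Let $\mathsf B$ be the set of legal IR with $\tau_k=-1$ that become illegal when $\tau_k$ is flipped. Let $\mathsf A$ consist of all other pieces, including $0$. Define $\Phi_{\mathsf A},\Phi_{\mathsf B},\pi_{\mathsf A},\pi_{\mathsf B}$ from the maxima of the respective pieces.

The potential of $\mathsf A$ is nondecreasing in $h_k$, so $\partial_k\Phi_{\mathsf A}\ge0$. If $\mathsf B$ is empty, the event $H_k>0>u_k$ therefore never occurs. Otherwise (P1) gives $x_k+\chi\partial_k\Phi_{\mathsf B}\le0$. On that event,
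$$X_k>0,\qquad|u-\nabla\Phi_{\mathsf A}|\ge|u_k|,\qquad|u-\nabla\Phi_{\mathsf B}|\ge H_k/\chi .$$
Since $\pi_{\mathsf A}+\pi_{\mathsf B}\ge1$, the product of the two odds $\pi/(1-\pi)$ is at least one. Consequently, at every time,
$$
\frac{(H_k)_+(u_k)_-}\chi\le\frac12\sum_{j=\mathsf A,\mathsf B}|u-\nabla\Phi_j|^2\frac{\pi_j}{1-\pi_j}.
$$
By (9), the expected integral of the left side, started from $(s,x)$, is at most $C\gamma^{-2}\min(\pi_{\mathsf A},\pi_{\mathsf B})^{3/4}$.

If $x_k\ge0$, changing $\tau_k$ from $-1$ to $+1$ does not decrease $\Phi_\tau$. So for $x_k\ge0$, (P2) gives
$$\pi_{\mathsf A}\le\Pi:=\pi_0+2\sum_{\tau\text{ legal},\ \tau_k=1}\pi_\tau,\qquad\pi_{\mathsf B}\le\Pi':=\sum_{\tau\in\mathsf B}\pi_\tau .$$
The resulting bound $C\gamma^{-2}\min(\Pi,\Pi')^{3/4}$ extends to $x_k<0$ by optional stopping. Indeed, it is a supermartingale along $X$, and the integrand vanishes until $X_k$ reaches $0$.

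An IR in $\mathsf B$ and a legal IR with $\tau_k=1$ differ in at least two units. The term $(H_k)_-(u_k)_+$ is treated by reflection. Hence
$$
\mathcal A_-(t)\le C\gamma^{-2}\,\mathbb E\,m(X_t)^{3/4}. \tag{10}
$$
Here $m$ is the maximum of $\min(\pi_i,\pi_j)$ over the pairs $(0,\tau)$ and over the pairs of legal IR at Hamming distance at least two.

Let $\tau^*$ maximize $\Phi_\tau(t,x)$ among legal IR, and put $z=\gamma(\Phi_{\tau^*}+b)$. The pairs $(0,\tau)$ contribute at most $e^{-|z|}$ to $m$. When $z\le0$, the same holds for all pairs.

*Step 3: competition with an error.* On $\{|z|\le a\}$ we have $\pi_0\ge2^{-K}e^{-a}$, so (7) gives $p_t\le2^Ke^aG_t$ there.

If $a\le\gamma b_0/2$, then on this set some $v(t,\tau^*_kx_k)$ is at least $b_0/2K$. By (6) and $I\le\varepsilon_0$, the slope $f$ at that point is at least $c/\sqrt\chi$. Integrating over this coordinate first gives
$$\mathbb P(|z|\le a)\le Cae^a\sqrt\chi/\gamma .$$
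For $a>\gamma b_0/2$ the same bound is trivial, because $\gamma\ge1/r$ and $\chi\ge r$.

A probability is at most its own $2/3$ power. Integrating over $a$ against $e^{-3a/4}$ therefore gives
$$
\mathbb E\,e^{-3|z|/4}\le C(\sqrt\chi/\gamma)^{2/3}=Cr\varrho^{1/3}\kappa^{-2/3}. \tag{11}
$$

*Step 4: competition between IR.* Where $z>0$ we have $\pi_{\tau^*}\ge2^{-K}$. By (7), at the price of a constant factor, we may treat the variables $y^{(k)}=\tau_k^*x_k$ as independent with density $\tilde p_t$.

Let $\zeta(y)=\gamma[v(t,-y)-v(t,y)]$, an odd increasing function, and put $\zeta_k=\zeta(y^{(k)})$ and $\zeta_S=\sum_{k\in S}\zeta_k$. If a legal $\tau$ differs from $\tau^*$ on the set $S$, then $\zeta_S\ge0$ and $\pi_\tau\le e^{-\zeta_S}$.

For two IR at distance at least two, either one of their sets has at least two elements, or the sets are distinct singletons and we take their union. In both cases $\min(\pi_\tau,\pi_{\tau'})\le e^{-\zeta_S/2}$ for some $S$ with $|S|\ge2$ and $\zeta_S\ge0$. In particular $\zeta_k\ge0$ for some $k\in S$.

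Put $\ell=\sqrt{\chi/\gamma}=r/\sqrt\kappa$. We have
$$\zeta'(y)\ge\gamma f(t,-|y|)\ge|y|/\ell^2,\qquad|\zeta(y)|\le2|y|\,\gamma f(t,-|y|).$$
Thus $|\zeta|\le2\ell^2\zeta'^2$. By Lemma 2, the density of $\zeta_k$ at a point $a$ is at most $C\ell/(\chi\sqrt{|a|})$. For $a>0$ it is also at most $CW\ell/\sqrt a$.

Write $R=\zeta_{S\setminus\{k\}}$. The first density bound gives $\mathbb P(|R|\le\chi/\ell)\le C\sqrt{\ell/\chi}$. The second then gives
$$
\mathbb E\big[e^{-3|\zeta_k+R|/8};\ \zeta_k\ge0\big]\le CW\ell\,\mathbb E(1+|R|)^{-1/2}\le CW\ell\sqrt{\ell/\chi}=CWr\varrho^{1/2}\kappa^{-3/4}.
$$
Inserting this and (11) into (10) proves the lemma. ∎

**Lemma 5.** *Under (8), $\mathcal A_+(t)\ge c\,Wr^5/\chi^2=c\,Wr\gamma^{-2}\kappa^2$.*

*Proof. Step 1: confining the one-dimensional path.* Consider the increasing event
$$\mathcal E=\{y_s\ge-1\text{ on }[0,t_0],\quad v(s,y_s)\le b_0/2\text{ on }[t_0,t]\}.$$
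We claim that $\mathbb P(\mathcal E,\ y_t\le-r)\ge c$.

Concavity of $\chi$ gives $\chi(t_0)\ge1-t_0$, and $\gamma(t_0)\le1/(1-t_0)$. Put $\delta^2=\varepsilon_0(1-t_0)/2$. By (2) and (6), with probability at least $c$ the path stays above $-1$ until $t_0$ and has $y_{t_0}\in[-2\delta,-\delta]$. Then (6) gives $f_{t_0}\ge\delta$ and $\chi(t_0)f_{t_0}^2\le4\varepsilon_0$.

The martingale $f_s$ is a Brownian motion run for a time at most $\Lambda^2\le C$. With conditional probability at least $c$ it therefore stays in $[f_{t_0}/2,2f_{t_0}]$. In that case
$$v(s,y_s)\le\varepsilon_0+\chi(s)f_s^2/2\le9\varepsilon_0\le b_0/2 .$$
By (6) and (8), $f(t,-r)^2\le C/(\gamma\chi)\le C\varrho<\delta^2/4$. So $f_t\ge\delta/2$ forces $y_t\le-r$, and the claim follows.

Bridges of a one-dimensional diffusion are stochastically increasing in their endpoint, as one sees by exchanging two paths where they meet. Hence $\mathbb P(\mathcal E\mid y_t=y)\ge c$ for all $y\ge-r$. Since $w_t$ is nonincreasing,
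$$
\mathbb E\Big[\mathbf 1_{\mathcal E}(B)\exp\int_{[0,t]}v(s,B_s)\,d\gamma\ \Big|\ B_t=y\Big]\ge cW\qquad(-r\le y\le0). \tag{12}
$$

*Step 2: localization at a face.* Some legal IR has an illegal neighbor. After relabeling and reflecting coordinates, $(+,+,\dots,+)$ is legal and $(-,+,\dots,+)$ is not. Thus $L_\sigma\subset\{h_1\ge0\}\cup\bigcup_{k\ge2}\{h_k\le0\}$.

Suppose that $x_k\ge2$ for $k\ge2$ and that $v(s,x_1)\le b_0/2$. Then (P2), (6) and $\Phi\le0$ give
$$
-\sum_{k\ge2}v(s,x_k)\le\Phi(s,x)+v(s,x_1)\le\min\Big\{1,\ \frac{K}{\gamma(s)}e^{-\gamma(s)b_0/2}\Big\}. \tag{13}
$$
The right side is a decreasing integrable function of $\gamma(s)$, so its integral against $d\gamma(s)$ is at most $C$.

Take $s\in[t+r^2/4,\,t+r^2/2]$ and compute $\mathbb E(H_{s,1}u_{s,1})_+$ under Wiener measure using (2). Restrict to the following paths:

- the first coordinate lies in $\mathcal E$, is in $[-r,0]$ at time $t$, and is in $[r,2r]$ at time $s$;
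- the other coordinates stay above $2$ on $[t_0,s]$, which has probability at least $c$.

On these paths $e^{\gamma(s)\Phi(s,B_s)}\ge2^{-K}$ by (P2). By (13), $\Phi\le0$ and $\gamma(t_0)\le C$, the other factor in (2) is at least $c\exp\int_{[0,t]}v\,d\gamma$. The transition density of the first coordinate from $t$ to $s$ is at least $c/r$. Finally $(H_1u_1)_+\ge r\,\partial_1\Phi$ when $x_1\ge r$.

Using (12) and integrating over $x_1\in[r,2r]$, we obtain
$$
\mathbb E(H_{s,1}u_{s,1})_+\ge cWr\inf_{x_2,\dots,x_K\ge2}\big[\Phi(s,2r,x_2,\dots)-\Phi(s,r,x_2,\dots)\big].
$$
By (6), $v(s,r)-v(s,2r)\ge cr^2/\chi$. The errors in (13) are $O(e^{-c/r})$, by (6) and (8). The right side is therefore at least $cWr^3/\chi$. Dividing by $\chi(s)\le\chi$ and integrating over $s$ completes the proof. ∎

*Proof of Theorem 2.* At a jump satisfying (8), combine (5) with Lemmas 4 and 5. The unknown factor $W$ cancels, leaving $\kappa^3\le C\varrho^{1/3}$. If $\gamma<1/r$, then $\kappa\le\varrho$. If $\varrho$ is not small, we use $\kappa\le1$. So at $t=0$ and at every jump,
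$$\kappa\le C\varrho^{1/9}. \tag{14}$$

In the clock $\theta=-\log(1-t)$ we have $d\log\varrho/d\theta=\kappa-\frac12$, and $d\kappa/d\theta=\kappa(\kappa-1)$ between jumps. Hence $\kappa\varrho^{-1/9}$ is nonincreasing between jumps, and (14) holds at all times.

Since $\int\varrho^2d\theta=\Lambda^2\le C$, the right side of (14) falls below $\frac14$ at a bounded value of $\theta$. From then on $\varrho$ decays at least like $e^{-\theta/4}$. Therefore
$$-\log\chi(1)=\int_0^\infty\kappa\,d\theta\le C .$$
Now $\varrho\le Cr$, and (14) gives $\gamma\le Cr^{1/9-2}$. ∎

### E. Proof of Theorem 1

*Choice of profiles.* For $\alpha'>\alpha_c$, minimize $\mathcal P_{\alpha'}(\varphi_0,\cdot)$ over profiles with $\gamma\le M$ and at most $M$ jumps. For large $M$ the infimum is negative. It is attained, because $\mathcal P_{\alpha'}\to\infty$ as $\chi(1)\to0$ and $\liminf\mathcal P_{\alpha'}\ge0$ as $\chi(1)\to\infty$.

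For the minimizer put $b=\chi(0)$. Negativity implies $b\ge1/(2\alpha')$. Replacing $(\varphi_0,\chi)$ by $(b\varphi_0,\chi/b)$ multiplies $\mathcal P_{\alpha'}$ by $b$ and preserves stationarity, so Theorem 2 applies.

- If $\alpha>\alpha_c$, take $\alpha'=\alpha$ and $M\to\infty$. The costs $b$ stay bounded, because the rescaled $\Phi(0,0)$ is at least $-KI(0)\ge-C$ while $e(\alpha)>0$.
- If $\alpha=\alpha_c$, let $\alpha'\downarrow\alpha_c$, with $M$ large for each $\alpha'$. Changing the load from $\alpha'$ to $\alpha_c$ changes the rescaled functional by $O(\alpha'-\alpha_c)$.

In both cases we obtain a sequence $(b_j,\chi_j)$ obeying Theorem 2, with
$$\limsup_j\big[\mathcal P_\alpha(b_j\varphi_0,\chi_j)+b_je(\alpha)\big]\le0. \tag{15}$$

*The limit.* By (P1), (6) and Theorem 2, $|\nabla\Phi|\le C(1+|x|)$. The laws of $X_1$ are therefore tight, and
$$\mathbb E\big[|X_1-X_t|\ \big|\ X_t\big]\le C(1+|X_t|)(1-t)^{1/18}. \tag{16}$$
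Pass to a subsequence along which these laws converge to $\mu_\sigma$ and $\sqrt{2b_j\chi_j(1)}\to\Delta\in(0,\infty]$.

At $t=1$ some piece has $\pi=1$. So (7) and Lemma 2 bound the densities of $X_1$ and of its marginals uniformly. Formula (2) and $\Phi\le0$ give $p_t\ge G_te^{\gamma\Phi}$. At $t=1$ this is the Gaussian lower bound on $L_\sigma$. At fixed $t<1$ it bounds $p_t$ below on compact sets, uniformly in $j$, and (16) then gives full support. This proves (b).

*Identification.* Let $g(\sigma,h,\tau)$ be continuous in $h$, with $|g|\le1$. Let $\Phi^\varepsilon$ and $X^\varepsilon$ belong to the profile $\chi_j$ and the potential $b_j\varphi_0+\varepsilon g(\sigma,h,\operatorname{sgn}h)$. Proposition 1(a), (15) and (P4) give, for the couplings in the theorem,
$$
\frac1P\sum_\nu g(\sigma^\nu,h^\nu,\tau^\nu)\le\frac1\varepsilon\limsup_j\mathbb E\,(\Phi^\varepsilon-\Phi)(1,X_1^\varepsilon)+o(1). \tag{17}
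$$

Since $|\Phi^\varepsilon-\Phi|\le\varepsilon$, formula (2) shows that the densities of $X_t^\varepsilon$ and $X_t$ differ by a factor at most $e^{2\varepsilon\gamma(t)}$. Estimate (16) also holds for $X^\varepsilon$. Thus the law of $X_1^\varepsilon$ tends to $\mu_\sigma$ as $j\to\infty$ and then $\varepsilon\to0$.

The quotient $(\Phi^\varepsilon-\Phi)(1,x')/\varepsilon$ is at most the supremum of $g$ over the points $h$ that are $3\varepsilon$-optimal in (1) at $x'$. Suppose that $x$ has no zero coordinate, has a unique nearest legal orthant, and satisfies $\operatorname{dist}(x,L_\sigma)\ne\Delta$. As $j\to\infty$, $\varepsilon\to0$ and $x'\to x$, all the corresponding pairs $(h,\operatorname{sgn}h)$ tend to $T_\sigma(x)$.

By (b), the remaining $x$ form a $\mu_\sigma$-null set. Letting $\varepsilon\to0$ in (17) therefore gives the upper bound $\mathbb E\,g(\sigma,T_\sigma(X))$. Replacing $g$ by $-g$ proves (a).

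In particular, $e(\alpha)=\mathbb P(\operatorname{dist}(X,L_\sigma)\ge\Delta)$. By full support, this vanishes exactly when $\Delta=\infty$. ∎

## III. SPECIFIC EXAMPLES WITH $K=3$ HIDDEN UNITS

### A. At saturation

For the PARITY, COMMITTEE and AND machines, the $\delta$ peak has positive weight in the exact solution. The limiting probability of $0<|h_k|<\varepsilon$ lies between $c\varepsilon$ and $C\varepsilon$ for small $\varepsilon$, whereas hard-sphere jamming would give $\varepsilon^{0.59}$. The zero-margin saturation point of these machines thus lies outside that class.

For the COMMITTEE machine with $\sigma=+1$, let $p$ be the probability of the IR $(+,+,+)$. The limit law is permutation symmetric, so the correlation coefficients $c_i=\mathbb E[\tau_1\cdots\tau_i\mid\sigma=1]$ are
$$c_1=\frac{1+2p}3,\qquad c_2=\frac{4p-1}3,\qquad c_3=2p-1 .$$
The corollary gives $p\ge1/8$. Hence the RS values $5/12$, $-1/6$ and $-3/4$ are rigorous lower bounds. This accounts for the direction of all three one-step corrections in [3], where $p\simeq0.1417$.

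### B. Above saturation

In the limit law, misclassified patterns obey the following constraints.

- **PARITY.** All three fields satisfy $|h_k|\ge\Delta$.
- **COMMITTEE**, $\sigma=+1$. The negative parts of the two largest fields have squares summing to at least $\Delta^2$. If one unit votes correctly, both other fields are at most $-\Delta$.
- **AND.** For $\sigma=-1$, all three fields are at least $\Delta$. For $\sigma=+1$, $\sum_k(h_k)_-^2\ge\Delta^2$.

Correctly classified patterns fill in the distribution of the aligned field of each single unit. The gap therefore appears only when the units are observed together.

## IV. SUMMARY

For tree networks with Gaussian inputs, zero margin, fixed $K$ and a nonconstant Boolean function with transitive symmetry, the optimal field distribution is the least adjustment of a bounded density. The range of the adjustment is infinite at saturation. Above saturation it is finite and positive, and it equals the width of a gap in the joint distribution. The underlying reason is the identity of Lemma 1, which prevents successive steps of RSB from driving the susceptibility to zero.

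The argument does not give $\Delta$ or $\mu_\sigma$ in closed form. It makes no claim about nonzero margins or about states reached by local search.

## APPENDIX: PROOF OF THE VARIATIONAL FORMULA

The upper bound follows Mourrat's contact argument [13], as adapted to one perceptron in [10]. The lower bound uses the scheme of [16], with a slicing argument for the added coordinates. Deducing symmetry from differentiability is an idea used in [17].

### 1. Notation and known facts

Take a potential $\phi(\sigma,\cdot)\in C_c^\infty(\mathbb R^K)$. A *path* is a tuple $q=(q_k)$ of nondecreasing maps $[0,1)\to[0,1]$. Put
$$m_k(t)=|\{q_k\le t\}|,\qquad D_k(t)=\int_t^1m_k,\qquad S(q_k)=\frac12\int_0^1\Big(\frac1{D_k}-\frac1{1-t}\Big)dt .$$

Let $(v_\omega)$ be a Ruelle cascade with parameters $i/M$, $0<i<M$. Two leaves have a common level $i\in\{0,\dots,M-1\}$, which we identify with the interval $[i/M,(i+1)/M)$. For a step path, let $z_k(\omega)$ be independent Gaussian fields with covariance $q_{k,i}$ at common level $i$, and set
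$$V_\phi(q)=\mathbb E\log\sum_\omega v_\omega\,\mathbb E_Z\exp\phi\Big(\sigma,\big(z_k(\omega)+\sqrt{1-q_{k,M-1}}\,Z_k\big)_k\Big).$$
Gaussian differentiation gives $\delta V_\phi=-\frac12\sum_k\int a_k\,\delta q_k$. The function $a_k$ is the second moment of the martingale of tilted conditional means of $\partial_k\phi$. It is therefore bounded, nonnegative and nondecreasing, so
$$V_\phi(q')-V_\phi(q)\le C\sum_k\sup_y\int_y^1(q_k-q_k'). \tag{A1}$$
In particular, $V_\phi$ extends to an $L^1$-Lipschitz function of all paths.

On pairs $(J,\omega)$, with reference measure $dJ\,v_\omega$ and $dJ$ uniform, take the sum of three Hamiltonians:

- the sum of $\phi(\sigma^\nu,h^\nu)$ over a Poisson number of patterns with mean $an$;
- a Gaussian field with covariance $n\sum_kp_{k,i}R_k$, minus half its variance, where $R_k=J_k\cdot J_k'$ and $0\le p_{k,0}\le\dots\le p_{k,M-1}$;
- a perturbation $\sum_{j\ge1}x_j\mathcal H_j$ with $x_j\in[1,2]$.

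The $\mathcal H_j$ are independent Gaussian fields with covariances $n^{4/5}4^{-j}(\sum_{k=0}^Kw_kR_k)^d$. Here $R_0=i/M$, and $(w,d)$ runs through the rational probability vectors and positive integers, with $d\le j$.

Let $\mathcal Z$ be the partition function, $\langle\cdot\rangle$ the Gibbs average, and $F_n(a,p,x)=n^{-1}\mathbb E\log\mathcal Z$. The perturbation changes $F_n$ by $o(1)$. We use the following known facts; see [14, 15] and Sec. 2 of [10].

**(C1)** The common level of two Gibbs samples is uniform. For fixed $M$ and bounded $a,p$, $\operatorname{Var}\log\mathcal Z\le Cn$. Refining the cascade does not change the unperturbed $F_n$.

**(C2)** Suppose that for every $j$
$$\mathbb E\langle|\mathcal H_j-\mathbb E\langle\mathcal H_j\rangle|\rangle=o(n^{4/5}). \tag{A2}$$
Then the Ghirlanda–Guerra identities, ultrametricity and synchronization hold asymptotically. Along a subsequence the overlaps are those of a cascade with some path $q'$. In particular $(i,R_1,\dots,R_K)$ tends in law to $(\lfloor MU\rfloor,q'(U))$, with $U$ uniform.

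Adding finitely many fresh patterns then changes $\mathbb E\log\mathcal Z$ by the sum of their values $V(q')$, up to $o(1)$. This applies to bounded continuous potentials and, by truncation, to negative quadratic ones. Increasing $np$ to $(n+1)p$ adds $-\frac12\sum_k\int p_kq_k'$.

**(C3)** Condition (A2) holds on average over independent uniform $x_j$.

We first prove
$$\lim_nF_n=\min_q\mathcal Q(q,p),\qquad\mathcal Q(q,p)=aV_\phi(q)+\sum_k\Big[S(q_k)-\frac12\int p_kq_k\Big]. \tag{A3}$$

### 2. Upper bound

Rounding $q$ down lowers $S$. It therefore suffices to treat a step path with values below $1$, on an arbitrarily fine grid.

Consider first one unit without patterns or perturbation. Let $D_i=D(q_i)$, $B_0=1/D_0$, $B_i=B_{i-1}+\frac iM(p_i-p_{i-1})$ and $B_*=B_{M-1}$. The spherical average of $e^{z\cdot x}$ increases with the radius. Compare it with the Gaussian integral of weight $e^{-B_*|x|^2/2}$, restricted to $n\le|x|^2\le n+1$. The Gaussian cascade recursion gives
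$$2F_n\le B_*-1-\log B_*-p_{M-1}+\frac{p_0}{B_0}+\sum_{i=1}^{M-1}\frac Mi\log\frac{B_i}{B_{i-1}}+O\Big(\frac{B_*+\log n}n\Big).$$
Put $e_i=B_iD_i$. After summation by parts, the main term equals
$$2S(q)-\int pq-\sum_{i=1}^{M-1}\Big(\frac Mi-\frac M{i+1}\Big)(e_i-1-\log e_i)\le2S(q)-\int pq. \tag{A4}$$

Now maximize, over $a'\in[0,a]$, $p$ and $x$, the function
$$F_n(a',p,x)-a'\Big(V_\phi(q)+\frac{C'}M\Big)-\sum_k\Big[S(q_k)-\frac12\int p_kq_k+\frac{p_{k,M-1}}M\Big]-\sum_j2^{-j}(x_j-\tfrac32)^2 .$$
By (A4), the maximum is attained with $p$ bounded uniformly in $n$. At the maximizer each $x_j$ tends to $\frac32$, and the second difference of $F_n$ in $x_j$ with small step $\delta$ is at most $2\delta^2$.

Put $Y=\mathcal H_j-\mathbb E\langle\mathcal H_j\rangle$. Convexity and (C1) give
$$\delta\,\mathbb E\langle|Y|\rangle\le\mathbb E\log\langle e^{\delta Y}+e^{-\delta Y}\rangle\le C(n\delta^2+\sqrt n).$$
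The choice $\delta=n^{-1/4}$ proves (A2). Let $q'$ be a limit path from (C2).

It is admissible to increase $p_{k,i}$ simultaneously for all $i\ge i_0$. Maximality therefore gives $\int_{i_0/M}^1(q_k-q_k')\le2/M$. By (A1), $V_\phi(q')\le V_\phi(q)+3CK/M$.

If $a'>0$ along a subsequence, the derivative in $a'$ gives $V_\phi(q')\ge V_\phi(q)+C'/M$. This is impossible for $C'>3CK$. Hence $a'=0$ for large $n$, and by (A4) the maximum is at most $o(1)$. Letting $M\to\infty$ proves the upper bound in (A3).

### 3. Lower bound

Let $\mathcal Z'$ be the system with $n+1$ couplings per unit but with the pattern rate and covariance prefactors of $\mathcal Z_n$. Let $y_k$ be $\sqrt{n+1}$ times the last coordinate of $J_k$. Let $\mathcal Z'(y)$ be the partition function for the uniform measure conditioned on $y$, so that $\mathcal Z'(0)=\mathcal Z_n$. Then
$$\mathbb E\log\mathcal Z'(y)\ge\mathbb E\log\mathcal Z_n-C|y|^2 .$$
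Indeed, the Gaussian covariances change by $O(|y|^2)$. Each field $h_k$ becomes $\sqrt{1-\epsilon_k}\,h_k+\sqrt{\epsilon_k}\,Z$, with $\epsilon_k=y_k^2/(n+1)$ and a fresh $Z$. By Jensen's inequality this costs $O(\sum_k\epsilon_k)$ per pattern.

Under the uniform measure, $y$ is asymptotically standard Gaussian. Jensen's inequality in $y$ therefore gives, for $\lambda>0$,
$$\mathbb E\log\mathcal Z'+\mathbb E\log\langle e^{-\lambda|y|^2/2}\rangle'\ge\mathbb E\log\mathcal Z_n-\frac K2\log(1+\lambda)-\frac C\lambda-o(1).$$
By rotation invariance, $y$ may be replaced in the Gibbs average by the fields of a fresh pattern. For the quadratic potential,
$$V(q')=-\frac12\sum_k\int_0^1\frac{dt}{\lambda^{-1}+D_k}.$$
Apply (C2) to $\mathcal Z'$, both for this term and for the passage from $\mathcal Z'$ to $\mathcal Z_{n+1}$. Along any subsequence with limit path $q'$,
$$\mathbb E\log\frac{\mathcal Z_{n+1}}{\mathcal Z_n}\ge aV_\phi(q')+\sum_k\Big[S_\lambda(q_k')-\frac12\int p_kq_k'\Big]-\frac C\lambda-o(1),$$
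where
$$S_\lambda=\frac12\int_0^1\Big(\frac1{\lambda^{-1}+D}-\frac1{\lambda^{-1}+1-t}\Big)dt .$$
The same estimates bound the increments below uniformly in $x$. Average over $x$ using (C3), and sum over $n$. As $\lambda\to\infty$, the continuous functions $S_\lambda$ increase to $S$ on the compact space of paths, so the minima converge. This proves (A3).

### 4. Equal overlaps

Suppose that $\phi$ has the symmetry of $F$. Take $p$ to be the same for all units, with small positive increments. Let $q$ be a minimizer in (A3). Its images under the symmetry group are also minimizers.

The function $\lim F_n+\frac12\sum_kp_{k,M-1}$ is convex in the square roots of the increments of $p$. Each minimizer defines, through $\mathcal Q$, a smooth function that touches it from above. All these functions must have the same gradient at the contact point.

By transitivity, $\int_{i/M}^1q_k$ is therefore independent of $k$ for every $i$. This implies $\|q_k-q_l\|_1\le2/M$. Replace every $q_k$ by the one with the smallest $S$, and let $p\to0$ and $M\to\infty$. Thus, at $p=0$, the infimum in (A3) may be restricted to step paths common to all units.

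This statement, and the upper bound for arbitrary $\phi$, extend to bounded Lipschitz potentials by truncation and smoothing, since the fields have bounded second moments on both sides.

### 5. Zero temperature

Let $\varphi$ be bounded and Lipschitz, and take $\phi=\beta\varphi$ and $a=\alpha K$. The input matrices have norm $O(\sqrt n)$, so $P^{-1}\sum_\nu\varphi$ is Lipschitz in $J$. Hence $(\beta P)^{-1}\log\mathcal Z$ approximates its maximum when $n\to\infty$ and then $\beta\to\infty$.

For a common path, $V_{\beta\varphi}/\beta$ is computed by the equation in (1), with $\gamma=\beta m$ and terminal value $\varphi$.

Given a profile, take $m=\gamma/\beta$ before time $1-\chi(1)/\beta$ and $m=1$ afterwards. Laplace's method gives $(V_{\beta\varphi}+S/\alpha)/\beta\to\mathcal P_\alpha(\varphi,\chi)$.

Conversely, given a step function $m$, take $\gamma=\beta m$ and $\chi(1)=1/\beta$. Since $D(t)\le1-t$,
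$$\mathbb E\,\Phi(0,0)\le\frac{V_{\beta\varphi}+C}\beta,\qquad\frac12\int_0^1\frac{dt}\chi\le\frac{S+\frac12\log(1+\beta^2)}\beta .$$
So Proposition 1(a) holds for bounded Lipschitz $\varphi$. If $\varphi$ is also symmetric, the maximum converges to $\inf_\chi\mathcal P_\alpha(\varphi,\chi)$.

An arbitrary bounded $\varphi$ is dominated by $\inf_x\{\Phi(1,x)+|h-x|^2/2\chi(1)\}$. This potential is bounded and Lipschitz and has the same $\Phi$. Part (a) follows in general.

### 6. Counting errors

The least singular value of an $m\times(m-d)$ Gaussian matrix is below $s$ with probability at most $(es\sqrt m/(d+1))^{d+1}$ [18]. Take a union bound over subsets of patterns. For every $\varepsilon>0$ there is then a $\delta>0$ such that, with probability tending to one, each unit has two properties:

- for every $J_k$, at most $(1+\varepsilon)n$ fields satisfy $|h_k^\nu|\le\delta$;
- every set of at most $(1-\varepsilon)n$ inputs has least singular value at least $\delta\sqrt n$.

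*Proof of Proposition 1(b).* Part (a) gives the lower bound on the errors. For the upper bound, apply Sec. 5 to $-\min(1,\operatorname{dist}(h,L_\sigma)/\delta')\ge\varphi_0$, with $\delta'\ll\delta^2$. We obtain couplings for which all but $(e(\alpha)+o(1))P$ patterns lie within $\delta'$ of a legal orthant.

For each unit, discard at most $2\varepsilon n+1$ of these patterns so that at most $(1-\varepsilon)n$ with $|h_k^\nu|\le\delta$ remain. A change of $J_k$ of norm at most $2\delta'/\delta$ shifts each of those fields by $2\delta'$ in the required direction. At most $Cn(\delta'/\delta^2)^2$ other fields change by $\delta$ or more. Normalize $J_k$, and let $\delta'\to0$ and then $\varepsilon\to0$. ∎

*Proof of Proposition 1(c).* Use only $(1-4\varepsilon)n$ coordinates per unit, with $\varepsilon$ so small that the load stays below $\alpha_c$. Draw $J$ uniformly from the error minimizers of this smaller network. It makes $o(n)$ errors.

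If a minimizer misclassifies pattern $\nu$, it is also a minimizer without that pattern, and every minimizer without $\nu$ remains a minimizer with it. So the law of $h^\nu$, restricted to the event of an error, is dominated by the Gaussian law. Hence $\sum_{\text{errors}}|h^\nu|^2=o(n)$ in probability. Assign any legal IR to the errors and keep the other IR.

Suppose that the resulting signs for unit $k$ cannot be realized in $\mathbb R^n$. By Gordan's theorem there is a nonzero vector $\lambda\ge0$ with $\sum_\nu\lambda_\nu\tau_k^\nu\xi_k^\nu=0$. Let $A$ consist of the errors and the patterns with $|h_k^\nu|\le\delta$. The first property, applied to the smaller network, gives $|A|\le(1-2\varepsilon)n$.

Taking the scalar product of the relation with $J_k$ gives $\sum_{\nu\notin A}\lambda_\nu=o(\sqrt n)\|\lambda\|_2$. Enlarge $A$ by the $\lfloor\varepsilon n\rfloor$ largest remaining entries. Then $\|\lambda_{A^c}\|_2=o(\|\lambda\|_2)$. The second property gives $\|\lambda_A\|_2\le C\delta^{-1}\|\lambda_{A^c}\|_2$, a contradiction. ∎
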